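# Sharp Storage Capacities of the Hopfield Model with Biased Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, biased patterns, storage capacity, generalized random energy model, extreme values

**AMS Subject Classification:** 82C32, 82B44, 60G70

## Abstract

We consider the Hopfield model with $N$ neurons and centred Hebbian couplings. The entries of the patterns are i.i.d., equal $-1$ with a fixed probability $q\le 1/2$, and have mean $m=1-2q$. On the scale $N/\log N$ we find the exact almost sure threshold for all patterns to be fixed points. It is
$$\frac{q^2N}{\log N}\quad\text{if } m\le \frac1{\sqrt2},\qquad\qquad \frac{2q^2}{(m+\sqrt{1-m^2})^2}\,\frac{N}{\log N}\quad\text{if } m>\frac1{\sqrt2}.$$
We also obtain the thresholds for one-step correction of independent random errors and, for $q<1/2$ and uncorrupted patterns, the limit law in the critical window. For Newman's notion of storage we show that the critical load is asymptotic to $q^2/\log(1/q)$ as $q\to0$. These results sharpen, and in part correct, those of Löwe.

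## 1 Introduction

The Hopfield model [Ho82] stores $M$ binary patterns in the pair interactions of $N$ neurons. Its capacity can be measured dynamically, by asking that the patterns be fixed points of the retrieval map. It can also be measured statically, as proposed by Newman [N88], by asking that each pattern be enclosed by an energy barrier of order $N$.

For unbiased patterns both notions have a long history. McEliece, Posner, Rodemich and Venkatesh [MPRV87] found the dynamic capacities $N/(2\log N)$ for one pattern and $N/(4\log N)$ for all patterns; see Bovier [B99] for sharp upper bounds. Newman's bound $0.056N$ on the static capacity was improved by Loukianova [L94] and Talagrand [T98]. Later work on the linear regime includes [FST01] and [S24].

Biased patterns have to be centred before they enter Hebb's rule. This modification goes back to Amit, Gutfreund and Sompolinsky [AGS87]. Their non-rigorous analysis already points to a capacity proportional to $q^2$, where $q$ is the probability of the rarer sign, and to the harmful role of mixtures of patterns. The work closest to ours is that of Löwe [Lö99], who gave lower bounds of order $N/\log N$ and $N$ for the two capacities of the centred model. He gave no upper bounds, and left open whether the capacity really decreases under a strong bias. Recent studies of biased patterns treat a dense model with an activity constraint under the replica symmetric ansatz [AAC26], or other learning rules numerically [DOR26].

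In this paper we determine the dynamic capacity exactly, for every fixed bias. The capacity for all patterns is not always the one suggested by counting the expected number of unstable bits. Because of the bias, part of the noise at a neuron is common to all patterns. The noise therefore has the structure of Derrida's generalized random energy model (GREM) with two levels [D85], and the capacity undergoes a phase transition when the mean of the patterns reaches $1/\sqrt2$. To our knowledge this transition has not been observed before. We also find the limiting probability of storage inside the critical window. The extremes of the Gaussian GREM itself are well understood, see Bovier and Kurkova [BK04]. Our task is to identify this structure and to transfer its behaviour to the network, which we do with a coupling theorem of Zaitsev [Z87]. Our upper bounds show that some constants stated in [Lö99] need correction (Remark 3.2).

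For the static notion we prove upper and lower bounds that match in the limit of strong bias: the critical value of $M/N$ is asymptotic to $q^2/\log(1/q)$. The proof in [Lö99] gives a lower bound of order $q^4/\log(1/q)$.

Section 2 fixes the model and the notions of storage. The results are stated in Section 3 and proved in Section 4.

## 2 The Hopfield Model

As in [Lö99], a single infinite array $(\xi_i^\nu)_{i,\nu\in\mathbb N}$ of i.i.d. variables is used for all $N$, with
$$P(\xi_i^\nu=1)=p,\qquad P(\xi_i^\nu=-1)=q=1-p.$$
By symmetry we assume $1/2\le p<1$. The value of $p$ never depends on $N$. Put
$$m=p-q,\qquad v=4pq=1-m^2,\qquad \bar\xi_i^\nu=\xi_i^\nu-m\in\{2q,-2p\}.$$
The couplings (including the diagonal ones), the Hamiltonian and the retrieval map on $\{-1,1\}^N$ are
$$J_{ij}=\sum_{\mu=1}^M\bar\xi_i^\mu\bar\xi_j^\mu,\qquad H_N(\sigma)=-\frac1{2N}\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j,\qquad (T\sigma)_i=\operatorname{sgn}\Big(\sum_{j=1}^NJ_{ij}\sigma_j\Big).$$
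The convention for $\operatorname{sgn}(0)$ plays no role.

For the dynamic notion we allow random errors in the input. Fix $r\in[0,1/2)$ and let $\tilde\xi_i^\nu=\eta_i^\nu\xi_i^\nu$, where the $\eta_i^\nu$ are i.i.d. signs, independent of the patterns, with $P(\eta_i^\nu=-1)=r$. We say that pattern $\nu$ is *retrieved* if $T\tilde\xi^\nu=\xi^\nu$. For $r=0$ this means that it is a fixed point. Set
$$\rho=1-2r,\qquad b=\rho m,\qquad s=\sqrt{1-b^2},$$
so that $b$ and $s^2$ are the mean and the variance of $\tilde\xi_i^\nu$. The constant governing our results is
$$\kappa=\max\{bu+su':\ |u|\le1,\ u^2+u'^2\le2\}=\begin{cases}\sqrt2,& b\le1/\sqrt2,\\ b+s,& b>1/\sqrt2.\end{cases}\tag{1}$$
Indeed, the maximizer on the disc is $\sqrt2(b,s)$. If this point violates $|u|\le1$, the maximum is attained at $(1,1)$.

For the static notion let $S_\delta(\xi^\nu)$ be the Hamming sphere of radius $\lfloor\delta N\rfloor$ around $\xi^\nu$. We define $\alpha_c(p)$ as the supremum of those $\alpha$ for which there are $\delta\in(0,1/2)$ and $\varepsilon>0$ such that almost surely, for all large $N$,
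$$\min_{\sigma\in S_\delta(\xi^\nu)}H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N\qquad\text{whenever }1\le\nu\le M\le\alpha N.\tag{2}$$

## 3 Results

Our main theorem gives the dynamic capacity. Put
$$\gamma_1=\frac1{2q^2\rho^2},\qquad \gamma_{\rm all}=\frac{\kappa^2}{2q^2\rho^2}.$$

**Theorem 3.1** *Fix $p\in[1/2,1)$, $r\in[0,1/2)$ and $\gamma>0$, and let $M=\lfloor N/(\gamma\log N)\rfloor$. Almost surely the following hold for all large $N$.*

1. *If $\gamma>\gamma_{\rm all}$, all $M$ patterns are retrieved. If $\gamma<\gamma_{\rm all}$, at least one is not.*
2. *A fixed pattern $\nu$ is retrieved if $\gamma>\gamma_1$, and is not retrieved if $\gamma<\gamma_1$.*

Thus the familiar factor 2 between the two capacities persists exactly up to $b=1/\sqrt2$. Beyond this point it is $(b+s)^2$, which decreases to 1 as $b\to1$.

**Remark 3.2** For $r=0$, Theorem 3.1 of [Lö99] (we quote the preprint version) states that three conditions are sufficient:

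- $\gamma>1/(8p^2q^2)$ for one pattern, in probability;
- $\gamma>1/(4p^2q^2)$ for all patterns, in probability;
- $\gamma>3/(8p^2q^2)$ for all patterns, almost surely.

For every $p>1/2$ the first two constants lie strictly below $\gamma_1$ and $\gamma_{\rm all}$, respectively, so these conditions are not sufficient. The third is sufficient precisely when $p\le\sqrt{3/8}$. The discrepancy arises in display (5)–(6) there, which factorizes an expectation whose factors are dependent. In effect this replaces the weakest signal $\min|\bar\xi_i^\nu|=2q$ by the mean signal $E|\bar\xi_i^\nu|=4pq$. At $p=1/2$, our theorem lowers the almost sure constant from 6 to the optimal value 4.

It is known from the physics literature that a suitable neuronal threshold helps to store biased patterns, see for instance [TF88]. Our proof gives the exact gain for the following choice.

**Corollary 3.3** *If $T$ is replaced by $(T'\sigma)_i=\operatorname{sgn}(\sum_jJ_{ij}\sigma_j+\rho mvN)$, then Theorem 3.1 holds with $\gamma_1=2/\rho^2$ and $\gamma_{\rm all}=2\kappa^2/\rho^2$.*

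With this constant external field, the capacity on the scale $N/\log N$ is never below that of the unbiased model. For all patterns it is strictly larger when $b>1/\sqrt2$.

We return to $T$ and describe the critical window.

**Theorem 3.4** *Fix $p\in(1/2,1)$ and $t\in\mathbb R$. Let $r=0$, so that $b=m$ and $s=\sqrt v$, and write $L=\log N$.*

1. *If $2q^2N/M=L-\frac12\log L+t+o(1)$, then*
$$P(T\xi^1=\xi^1)\to\exp\Big(-\frac p{2\sqrt\pi}\,e^{-t-2q}\Big).$$
2. *If $m\le1/\sqrt2$ and $2q^2N/M=2L-\frac32\log L+t+o(1)$, then*
$$P(T\xi^\nu=\xi^\nu\ \forall\nu\le M)\to\exp\Big(-\chi\,\frac{pq^2}{2\sqrt{2\pi}}\,e^{-t-2q}\Big),$$
*where $\chi=1$ for $m<1/\sqrt2$ and $\chi=1/2$ for $m=1/\sqrt2$.*
3. *If $m>1/\sqrt2$ and $2q^2N/M=\kappa^2L-(\frac{\kappa^2}2+\kappa s)\log L+t+o(1)$, then*
$$P(T\xi^\nu=\xi^\nu\ \forall\nu\le M)\to\exp\Big(-\Gamma\big(1-\tfrac sm\big)\,(4\pi)^{-\frac{\kappa}{2m}}\Big(\frac{2pq^2}{\kappa^2}\Big)^{s/m}e^{-\frac{t+2q}{\kappa m}}\Big).$$

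Our last result concerns the static notion. In particular it shows that $\alpha_c(p)\to0$ as $p\to1$, which answers the question left open in [Lö99, Remark 4.1].

**Theorem 3.5** *There is $q_0>0$ such that for $0<q<q_0$, with $\ell=\log(1/q)$,*
$$\frac{q^2}{\ell+\log\ell}\le\alpha_c(p)\le\frac{q^2}{\ell-\log\ell}.$$
*Moreover, for such $q$, fix $\alpha\in[q^2/(\ell-\log\ell),1]$ and $\delta\in(0,1/2)$, and let $M=\lfloor\alpha N\rfloor$. Then almost surely, for all large $N$ and every $\nu\le M$, the sphere $S_\delta(\xi^\nu)$ contains a configuration of lower energy than $\xi^\nu$.*

## 4 Proofs

Throughout, $M\le N$, $[N]=\{1,\dots,N\}$, $L=\log N$ and $R=\sqrt{2L}$. We write $G$ for a standard normal variable, $\phi$ for its density and $\bar\Phi$ for its upper tail. Recall that $\bar\Phi(x)\sim\phi(x)/x$. The constants $c,C>0$ may depend on all fixed parameters.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$, uniformly in the indices involved. Polynomially many such events hold simultaneously w.o.p., and hence almost surely for all large $N$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le N^\varepsilon a$ w.o.p. for every $\varepsilon>0$. By Hoeffding's inequality, $\sum c_k\zeta_k\prec(\sum c_k^2)^{1/2}$ whenever the $\zeta_k$ are independent, centred, uniformly bounded and independent of the coefficients.

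We begin by decomposing the local field. The variables
$$x_i^\mu=\bar\xi_i^\mu/\sqrt v,\qquad y_i^\mu=(\tilde\xi_i^\mu-b)/s$$
are bounded, centred and of variance one, and the pairs $(x_i^\mu,y_i^\mu)$ are i.i.d. Put
$$Q_{i\nu}=\sum_{\mu\ne\nu}\sum_{j\ne i}x_i^\mu x_j^\mu\tilde\xi_j^\nu .$$
Separate the terms with $j=i$ and those with $\mu=\nu$. Since $E[x_j^\nu\tilde\xi_j^\nu]=\rho\sqrt v$, we get
$$\frac1v\sum_jJ_{ij}\tilde\xi_j^\nu=\rho N\bar\xi_i^\nu+M\tilde\xi_i^\nu+Q_{i\nu}+O_\prec(\sqrt N).\tag{3}$$
Next define
$$U_i=-\frac1{\sqrt{NM}}\sum_{\mu}\sum_{j\ne i}x_i^\mu x_j^\mu,\qquad V_{i\nu}=-\frac1{\sqrt{NM}}\sum_{\mu\ne\nu}\sum_{j\ne i}x_i^\mu x_j^\mu y_j^\nu,\qquad Y_{i\nu}=bU_i+sV_{i\nu}.$$
As $\tilde\xi=b+sy$ and $x_i^\nu\sum_{j\ne i}x_j^\nu\prec\sqrt N$,
$$Q_{i\nu}=-\sqrt{NM}\,Y_{i\nu}+O_\prec(\sqrt N).\tag{4}$$
Here $U_i$ is the noise shared by all patterns at neuron $i$. The first lemma says that any fixed number of these variables behave like independent Gaussians, even on events of polynomially small probability.

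**Lemma 4.1** *Let $M\asymp N/L$, fix $k$, and let $I\subset[N]$ and $K\subset[M]$ have at most $k$ elements each. The model can be coupled with i.i.d. standard normal variables $U_i^*,V_{i\nu}^*$ ($i\in I$, $\nu\in K$), independent of $(\xi^\nu)_{\nu\in K}$, so that w.o.p.*
$$|U_i-U_i^*|\le N^{-1/4},\qquad |V_{i\nu}-V_{i\nu}^*|\le N^{-1/4}\qquad(i\in I,\ \nu\in K).$$

**Proof:** We use Zaitsev's theorem [Z87, Theorem 1.1], in the coupling form that follows from Strassen's theorem. Let $W$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $a$, and let $\Sigma$ be its covariance matrix. Then for every $h>0$ there is a coupling with a standard Gaussian vector $\mathbf G$ such that
$$P(|W-\Sigma^{1/2}\mathbf G|>h)\le C_d\,e^{-c_dh/a},\tag{5}$$
where $c_d,C_d>0$ depend only on $d$.

Write $V_{i0}=U_i$ and $y_j^0=1$. For $i\in I$ and $\nu\in K\cup\{0\}$, delete from $V_{i\nu}$ all terms with $\mu\in K$ or $j\in I$. By Hoeffding's inequality this changes $V_{i\nu}$ by $O_\prec(N^{-1/2})$. The remaining vector is $\sum_{\mu\notin K}W^\mu$, where
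$$W^\mu_{i\nu}=-\frac{x_i^\mu S_\nu^\mu}{\sqrt{NM}},\qquad S_\nu^\mu=\sum_{j\notin I}x_j^\mu y_j^\nu .$$

Condition on $\mathcal F=\sigma(\xi_j^\nu,\eta_j^\nu:j\le N,\ \nu\in K)$. The $W^\mu$ are then independent. Replace $W^\mu$ by zero if $\max_\nu|S_\nu^\mu|>L\sqrt N$, an event of conditional probability at most $Ce^{-cL^2}$. The truncated vectors have norm at most $CL/\sqrt M$. They are still centred, because $(x_i^\mu)_{i\in I}$ is independent of $(S_\nu^\mu)_\nu$. Their sum has conditional covariance
$$\Sigma_{i\nu,i'\nu'}=\mathbf 1_{i=i'}\,\frac{M-|K|}{NM}\Big(\sum_{j\notin I}y_j^\nu y_j^{\nu'}+O(N^2e^{-cL^2})\Big),$$
so $\|\Sigma-\mathrm{Id}\|\prec N^{-1/2}$.

Apply (5) conditionally, with $h=N^{-1/3}$. The conditional law of $\mathbf G$ is always standard Gaussian, so $\mathbf G$ is independent of $\mathcal F$. Finally, $|\Sigma^{1/2}\mathbf G-\mathbf G|\prec N^{-1/2}$. The coordinates of $\mathbf G$ are the required variables. □

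To treat one pattern and all patterns together, let $\mathcal P$ be either $[N]\times\{1\}$ or $[N]\times[M]$. Put $\kappa_{\mathcal P}=1$ in the first case and $\kappa_{\mathcal P}=\kappa$ in the second. For a Borel set $B\subset\mathbb R^2$, which may depend on $N$, let
$$Z(B)=\#\{(i,\nu)\in\mathcal P:\ \xi_i^\nu=1,\ (U_i,V_{i\nu})\in B\}.$$
Let $Z^*(B)$ be the same count with all $U_i,V_{i\nu}$ replaced by i.i.d. standard normal variables independent of the patterns. Let $B^+$ be the closed $N^{-1/4}$-neighbourhood of $B$ in the maximum norm, and let $B^-=((B^c)^+)^c$.

The variable $\binom{Z(B)}k$ is a sum of at most $N^{2k}$ indicators, each involving $k$ pairs $(i,\nu)$. Applying Lemma 4.1 to each of them gives, for $M\asymp N/L$ and all fixed $k$ and $D$,
$$E\binom{Z^*(B^-)}k-O(N^{-D})\le E\binom{Z(B)}k\le E\binom{Z^*(B^+)}k+O(N^{-D}).\tag{6}$$

**Lemma 4.2** *Let $M\asymp N/L$ and $\varepsilon>0$. There is $c>0$ such that for large $N$, with probability at least $1-N^{-c}$,*
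$$(1-\varepsilon)\kappa_{\mathcal P}R\le\max_{(i,\nu)\in\mathcal P:\ \xi_i^\nu=1}Y_{i\nu}\le\max_{(i,\nu)\in\mathcal P}|Y_{i\nu}|\le(1+\varepsilon)\kappa_{\mathcal P}R.$$

**Proof:** By Lemma 4.1, Gaussian tails and a union bound, the inequalities
$$|Y_{i1}|\le(1+\varepsilon)R,\qquad |U_i|\le(1+\varepsilon)R,\qquad U_i^2+V_{i\nu}^2\le2(1+\varepsilon)^2R^2$$
hold for all $i$ and $\nu$, outside an event of probability $N^{-c}$. Together with (1) this proves the upper bound.

For the lower bound choose $u\in(0,1)$ and $u'>0$ with $bu+su'>(1-\varepsilon)\kappa_{\mathcal P}$. We can do this with $u^2+u'^2<1$ in the case of one pattern, and with $u^2+u'^2<2$ in the case of all patterns. Let $Z=Z((uR,\infty)\times(u'R,\infty))$ and
$$\Lambda=p\,|\mathcal P|\,\bar\Phi(uR)\bar\Phi(u'R).$$
Both $\Lambda$ and $N\bar\Phi(uR)$ grow at least like a positive power of $N$. Shifting the arguments of $\bar\Phi$ by $N^{-1/4}$ changes these tails by a factor $1+O(N^{-1/5})$. Hence (6) yields
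$$EZ=(1+O(N^{-1/5}))\Lambda,\qquad EZ(Z-1)\le(1+O(N^{-1/5}))\,\Lambda^2\Big(1+\frac1{N\bar\Phi(uR)}\Big).$$
The last term accounts for two pairs at the same neuron. Chebyshev's inequality gives $P(Z=0)\le N^{-c}$. □

**Proof of Theorem 3.1:** In part 2 we may take $\nu=1$. Put $\Theta=\kappa_{\mathcal P}\sqrt{2/\gamma}$. We claim that almost surely
$$\lim_{N\to\infty}\frac1N\max_{\mathcal P}|Q_{i\nu}|=\lim_{N\to\infty}\frac1N\max_{\mathcal P:\ \xi_i^\nu=1}(-Q_{i\nu})=\Theta.\tag{7}$$
By (4), Lemma 4.2 and the Borel–Cantelli lemma, this holds along $n_l=\lfloor(1+\theta)^l\rfloor$ for every fixed $\theta>0$. It remains to fill the gaps.

Write $M_n$ and $Q_{i\nu}(n)$ for the quantities with $n$ neurons. Fix $\varepsilon\in(0,1/2)$ and $\theta\in(0,\varepsilon)$. Let $n$ be large, $n\le n'\le(1+2\theta)n$, $i\le n$ and $\nu\le M_n$. The difference $Q_{i\nu}(n')-Q_{i\nu}(n)$ is a sum of at most $C\theta nM_n$ terms $x_i^\mu x_j^\mu\tilde\xi_j^\nu$ with $j\ne i$ and $\mu\ne\nu$. Given all variables with neuron index $i$ or pattern index $\nu$, these terms are independent, centred and bounded. Therefore
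$$P\big(|Q_{i\nu}(n')-Q_{i\nu}(n)|>\varepsilon n\big)\le2\exp\Big(-\frac{c\,\varepsilon^2n}{\theta M_n}\Big),$$
with $c$ independent of $\varepsilon$ and $\theta$. For small $\theta$ this is at most $2n^{-5}$. There are at most $n^3$ triples $(i,\nu,n')$, so almost surely all these differences are at most $\varepsilon n$ once $n$ is large.

For $n_l\le N\le n_{l+1}$, comparison with $n_{l+1}$ and with $n_l$ now gives
$$\max_{\mathcal P}|Q_{i\nu}(N)|\le(\Theta+o(1))n_{l+1}+\varepsilon N,\qquad \max_{\mathcal P:\ \xi_i^\nu=1}(-Q_{i\nu}(N))\ge(\Theta-\varepsilon-o(1))n_l.$$
Letting $\varepsilon\to0$ along a sequence proves (7).

By (3), almost surely and uniformly in $i$ and $\nu$,
$$\frac{\xi_i^\nu}{vN}\sum_jJ_{ij}\tilde\xi_j^\nu=\rho|\bar\xi_i^\nu|+\frac{\xi_i^\nu Q_{i\nu}}N+o(1).\tag{8}$$
We have $|\bar\xi_i^\nu|\ge2q$, with equality when $\xi_i^\nu=1$. By (7), the minimum of (8) over $\mathcal P$ converges to $2q\rho-\Theta$. This limit is positive for $\gamma>\kappa_{\mathcal P}^2/(2q^2\rho^2)$ and negative for $\gamma<\kappa_{\mathcal P}^2/(2q^2\rho^2)$. □

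**Proof of Corollary 3.3:** The external field turns the term $\rho|\bar\xi_i^\nu|$ in (8) into $\rho\,\xi_i^\nu(\bar\xi_i^\nu+m)=\rho$. The minimum therefore converges to $\rho-\Theta$. □

**Proof of Theorem 3.4:** Let $z_0=(2qN+M)/\sqrt{NM}$. In each of the three parts,
$$\frac{z_0^2}2=\frac{2q^2N}M+2q+o(1),\qquad z_0\sim\kappa_{\mathcal P}R.\tag{9}$$
By (3) and (4), the local field at a bit with $\xi_i^\nu=1$ has the sign of $z_0-Y_{i\nu}+O_\prec(N^{-1/2})$. An error at a bit with $\xi_i^\nu=-1$ requires, w.o.p., that $|Y_{i\nu}|\ge(p/q-o(1))\kappa_{\mathcal P}R$. Since $p>q$, Lemma 4.2 excludes all such errors with probability tending to one. It is thus enough to show that
$$\pi_N=P\big(Y_{i\nu}\le z\text{ for all }(i,\nu)\in\mathcal P\text{ with }\xi_i^\nu=1\big)$$
has the stated limit for every sequence $z=z_0+o(1/R)$.

We use the following consequence of Bonferroni's inequalities. If $E\binom Zk$ converges, for every $k$, to the $k$-th Taylor coefficient of an entire function $\Psi$, then $P(Z=0)\to\Psi(-1)$.

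*Part 1.* For $B=\{(u,u'):mu+su'>z\}$, the variable $Z^*(B)$ is binomial with parameters $N$ and $p\bar\Phi(z)$. By (9) its mean tends to $\Lambda=\frac p{2\sqrt\pi}e^{-t-2q}$. The same is true for $B^\pm$. By (6) the criterion applies with $\Psi(\tau)=e^{\Lambda\tau}$.

*Truncation for parts 2 and 3.* For a level $u_N\sim R$ to be chosen, put
$$B=\{(u,u'):u\le u_N,\ mu+su'>z\},\qquad \lambda(u)=pM\,\bar\Phi\Big(\frac{z-mu}s\Big).$$
The function $\lambda$ is increasing. We shall verify that the limits
$$\beta_j=\lim_{N\to\infty}N\,E[\lambda(G)^j;\,G\le u_N],\qquad j\ge1,$$
exist and satisfy $\beta_j\le C^j$. The calculations are unaffected by changes of size $o(1/R)$ in $z$ and $u_N$, so they also cover $B^\pm$.

In the Gaussian model different neurons are independent, and the count at neuron $i$ is binomial given $U_i^*$. Thus
$$E(1+\tau)^{Z^*(B)}=\Big(1+\sum_{j\ge1}\binom Mj\frac{\tau^j}{M^j}\,E[\lambda(G)^j;\,G\le u_N]\Big)^N.$$
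This converges coefficientwise to the entire function $\Psi(\tau)=\exp(\sum_{j\ge1}\beta_j\tau^j/j!)$. By (6), $P(Z(B)=0)\to\Psi(-1)$. Bounding $P(\max_iU_i>u_N)$ by Lemma 4.1 and a union bound, we obtain
$$\limsup_{N\to\infty}|\pi_N-\Psi(-1)|\le\limsup_{N\to\infty}N\bar\Phi(u_N).\tag{10}$$

*Part 2.* Take $u_N=R-(\log L)/(4R)$, so that $N\bar\Phi(u_N)\asymp L^{-1/4}$. We first check that $\lambda(u_N)\to0$. If $m<s$, this holds because $(z-mu_N)/s\sim R(\sqrt2-m)/s$ and $m+s<\sqrt2$. If $m=s$, then
$$\frac{z-mu_N}s=\sqrt2z-u_N=R-\frac{\frac54\log L+O(1)}R,$$
which gives $\lambda(u_N)\asymp L^{-1/4}$.

Let $Y=mG+sG'$, with $G'$ an independent copy of $G$. Then
$$N\,E[\lambda(G);\,G\le u_N]=pNM\,\bar\Phi(z)\,P(G\le u_N\mid Y>z).$$
By (9), $pNM\bar\Phi(z)\to\frac{pq^2}{2\sqrt{2\pi}}e^{-t-2q}$. The variable $G-mY$ is centred normal with variance $s^2$ and is independent of $Y$. Given $Y>z$, the overshoot $Y-z$ tends to zero in probability. Moreover, $u_N-mz$ tends to $+\infty$ if $m<s$ and to $0$ if $m=s$. The conditional probability therefore tends to $\chi$.

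This identifies $\beta_1$. Since $\lambda(u_N)\to0$, we have $\beta_j=0$ for $j\ge2$. Now apply (10).

*Part 3.* Define $a_n$ by $n\bar\Phi(a_n)=1$. If $\log(n/N)=O(\log L)$, then
$$a_n=R+\frac{\log(n/N)-\frac12\log(4\pi L)+o(1)}R.$$
Using (9), $\kappa=m+s$ and $pM/N\sim2pq^2/(\kappa^2L)$, we find
$$R\,(z-ma_N-sa_{pM})\to w:=\frac{t+2q}\kappa+\frac\kappa2\log(4\pi)-s\log\frac{2pq^2}{\kappa^2}.$$
Fix $x_0$ and take $u_N=a_N+x_0/R$, so that $N\bar\Phi(u_N)\to e^{-x_0}$. Locally uniformly in $x$,
$$\frac NR\,\phi\Big(a_N+\frac xR\Big)\to e^{-x},\qquad \lambda\Big(a_N+\frac xR\Big)\to e^{(mx-w)/s}.$$
For $x\le0$ the first expression is at most $Ce^{|x|}$. The second is at most $Ce^{-(1+c)|x|}$, because $m>s$ and $\bar\Phi(a+h)\le e^{-ah}\bar\Phi(a)$ for $a,h\ge0$. Dominated convergence gives
$$\beta_j=\int_{-\infty}^{x_0}e^{-x}e^{j(mx-w)/s}\,dx\le C^j,$$
and hence
$$-\log\Psi(-1)=\int_{-\infty}^{x_0}e^{-x}\Big(1-\exp\big(-e^{(mx-w)/s}\big)\Big)dx.$$
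Substitute $y=e^{(mx-w)/s}$. As $x_0\to\infty$ the integral tends to
$$e^{-w/m}\,\frac sm\int_0^\infty y^{-1-s/m}(1-e^{-y})\,dy=\Gamma\Big(1-\frac sm\Big)e^{-w/m},$$
while the right-hand side of (10) tends to zero. Inserting the value of $w$ completes the proof. □

We turn to the static notion. From now on $r=0$, and we put $g_i=-\xi_i^1Q_{i1}/N$. We need the empirical distribution of these variables.

**Lemma 4.3** *Let $f:\{-1,1\}\times\mathbb R\to\mathbb R$ be Lipschitz in its second argument, and let $\varepsilon>0$. Uniformly in $M\le N$, w.o.p.*
$$\Big|\frac1N\sum_{i=1}^Nf(\xi_i^1,g_i)-Ef\big(\xi_1^1,\sqrt{M/N}\,G\big)\Big|\le\varepsilon,$$
*where $G$ is independent of $\xi_1^1$.*

**Proof:** Partition $[N]$ into blocks of size between $\sqrt N$ and $3\sqrt N$. It suffices to prove the estimate for the average over one block $I$. For $2\le\mu\le M$ and $i\in I$ put
$$c_\mu=\frac1N\sum_{j\notin I}x_j^\mu\xi_j^1,\qquad g_i'=-\xi_i^1\sum_{\mu\ge2}c_\mu x_i^\mu.$$
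Hoeffding's inequality gives $g_i-g_i'\prec\sqrt{|I|M}/N\le CN^{-1/4}$. Given $\xi^1$, the variables $\sqrt Nc_\mu$ are independent, centred and uniformly subgaussian, with variance $1-|I|/N$. By the inequalities of Hoeffding and Bernstein, w.o.p.
$$\max_\mu|c_\mu|+\Big|\sum_\mu c_\mu^2-\frac MN\Big|\le N^{-1/3}.$$

Condition on the entries at neurons outside $I$, and assume this bound. The pairs $(\xi_i^1,g_i')$, $i\in I$, are then i.i.d. The sum $\sum_\mu c_\mu x_i^\mu$ is uniformly subgaussian and independent of $\xi_i^1$. By Lindeberg's theorem and uniform integrability, the conditional mean of $f(\xi_i^1,g_i')$ is $Ef(\xi_1^1,\sqrt{M/N}\,G)+o(1)$. This estimate is uniform, as one sees by passing to subsequences along which $M/N$ converges. Finally, by subgaussian concentration, the block average deviates from its conditional mean by more than $\varepsilon/2$ with probability at most $2e^{-c\sqrt N}$. □

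**Proof of Theorem 3.5:** All estimates below hold w.o.p., uniformly in $M$. By symmetry and the Borel–Cantelli lemma it is therefore enough to consider $\nu=1$. A random term $o(1)$ is one that is w.o.p. smaller in modulus than any given positive constant, with $q,\alpha,\delta$ fixed.

For $A\subset[N]$ let $\omega_\mu(A)=N^{-1}\sum_{i\in A}\bar\xi_i^\mu\xi_i^1$, and let $\xi_A$ be obtained from $\xi^1$ by flipping the bits in $A$. Then
$$\Delta(A):=\frac{H_N(\xi_A)-H_N(\xi^1)}{2N}=\sum_{\mu=1}^M\omega_\mu(A)\,\omega_\mu(A^c).\tag{11}$$
Write $\omega_\mu(A^c)=\omega_\mu([N])-\omega_\mu(A)$. We have $\omega_1([N])=v+o(1)$ and $\sum_{\mu\ge2}(x_i^\mu)^2=M+O_\prec(\sqrt N)$. Hence, simultaneously for all $A$ with $|A|=\lfloor\delta N\rfloor$,
$$\Delta(A)=\omega_1(A)\big(v-\omega_1(A)\big)-\frac vN\sum_{i\in A}g_i+v\delta\frac MN-\sum_{\mu\ge2}\omega_\mu(A)^2+o(1).\tag{12}$$

*The lower bound.* Let $M\le\alpha N$ and $2\delta<v$. Since $2q\le\bar\xi_i^1\xi_i^1\le2$, the first term of (12) is at least $2q\delta(v-2\delta)-o(1)$.

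For the second term choose $y$ with $\bar\Phi(y)=\delta$, and use $g_i\le\sqrt\alpha\,y+(g_i-\sqrt\alpha\,y)_+$. Lemma 4.3 gives
$$\frac1N\sum_{i\in A}g_i\le\sqrt\alpha\,\big(\delta y+E(G-y)_+\big)+o(1)=\delta\sqrt\alpha\,E[G\mid G>y]+o(1).$$
By Jensen's inequality, $\exp(hE[G\mid G>y])\le e^{h^2/2}/\delta$ for all $h>0$. Hence $E[G\mid G>y]\le\sqrt{2\log(1/\delta)}$.

For the sum of squares we use the Kearns–Saul inequality [KS98] (see [BK13] for a proof). In our notation it states that, for $p>1/2$,
$$Ee^{h\bar\xi_i^\mu}\le e^{v_*h^2/2}\quad\text{for all }h\in\mathbb R,\qquad v_*=\frac{2m}{\log(p/q)}.$$
Given $\xi^1$, the variables $\omega_\mu(A)$, $\mu\ge2$, are thus independent and subgaussian with variance proxy $v_*\delta/N$. Gaussian linearization of the square, as in [N88] and [Lö99], gives $E\exp\big(N\omega_\mu(A)^2/(4v_*\delta)\big)\le\sqrt2$. There are at most $(e/\delta)^{\delta N}$ sets $A$. By Markov's inequality, outside an event of probability $2^{\alpha N/2}e^{-\alpha N}$ all of them satisfy
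$$\sum_{\mu\ge2}\omega_\mu(A)^2\le4v_*\delta\big(\alpha+\delta\log(e/\delta)\big).$$

Inserting the three estimates into (12), we see that (2) holds for some $\varepsilon>0$ as soon as
$$1-\frac{2\delta}v-\sqrt{\frac{\alpha\log(1/\delta)}{2q^2}}-\frac{2v_*}{qv}\big(\alpha+\delta\log(e/\delta)\big)>0.\tag{13}$$
Take $\delta=q^2/\ell$ and $\alpha=q^2/(\ell+\log\ell)$. As $q\to0$ we have $v\sim4q$ and $v_*\sim2/\ell$, so the left-hand side of (13) equals
$$1-\sqrt{\frac{\ell+\frac12\log\ell}{\ell+\log\ell}}+O\Big(\frac1\ell\Big)=\frac{\log\ell}{4\ell}+O\Big(\frac1\ell\Big).$$
This is positive for small $q$, which proves the lower bound.

For the remaining assertions let $M=\lfloor\alpha N\rfloor$ with $q^2/(\ell-\log\ell)\le\alpha\le1$. For every $\delta\in(0,1/2)$ we exhibit a set $A$ of size $\lfloor\delta N\rfloor$ with $\Delta(A)<0$.

*Small radii: $\delta\le3q^2$.* Here we flip bits with large noise. Let $y=\sqrt{4\ell-2\log\ell}$. Then $p\bar\Phi(y)\asymp q^2\sqrt\ell$ as $q\to0$, and this exceeds $3q^2$ for small $q$. Apply Lemma 4.3 to a Lipschitz minorant of the indicator of $\{1\}\times(\sqrt\alpha\,y,\infty)$. It shows that w.o.p. at least $\delta N$ neurons have $\xi_i^1=1$ and $g_i>\sqrt\alpha\,y$. Choose $A$ among them. By (12),
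$$\Delta(A)\le v\delta\,(2q-y\sqrt\alpha+\alpha)+o(1).$$
Since $y\ge2$, the bracket decreases in $\alpha\in(0,1]$. At $\alpha=q^2/(\ell-\log\ell)$ it equals
$$2q\bigg(1-\sqrt{\frac{\ell-\frac12\log\ell}{\ell-\log\ell}}\bigg)+O(q^2),$$
which is negative for small $q$.

*Large radii: $3q^2<\delta<1/2$.* Here we move towards a mixture of finitely many patterns. Assume $q<1/36$, and let $k\ge1$ be the least integer with $p(1-p^k)\ge\delta$. Classify the neurons by the value of $(\xi_i^1,\dots,\xi_i^{k+1})$. Consider the classes in which $\xi_i^1=1$ and at least one other entry is $-1$. From each of them put a fraction $\delta/(p(1-p^k))$ of the neurons into $A$. Adjust $A$ by $o(N)$ neurons so that $|A|=\lfloor\delta N\rfloor$. All these choices are made using only the first $k+1$ patterns.

The class sizes concentrate around their means. Therefore $\omega_1(A)=2q\delta+o(1)$ and, for $2\le\mu\le k+1$,
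$$\omega_\mu(A)=-\frac{2q\delta p^k}{1-p^k}+o(1),\qquad \omega_\mu([N])=o(1).$$
The remaining patterns are independent of $A$ and $\xi^1$, so $\omega_\mu(A^c)\prec N^{-1/2}$ for $\mu>k+1$. Condition also on their entries in $A^c$, and apply Hoeffding's inequality to their entries in $A$. This gives $\sum_{\mu>k+1}\omega_\mu(A)\omega_\mu(A^c)\prec N^{-1/2}$. By (11),
$$\Delta(A)\le8pq^2\delta-\frac{4kq^2\delta^2p^{2k}}{(1-p^k)^2}+o(1).$$

It remains to check that $2p(1-p^k)^2<k\delta p^{2k}$. For $k=1$ this reads $2q^2<p\delta$, which holds because $\delta>3q^2$. For $k\ge2$, minimality of $k$ gives $p(1-p^{k-1})<\delta$. Hence
$$p^k>p-\delta>\frac13,\qquad 1-p^k\le2(1-p^{k-1})<\frac{2\delta}p.$$
Together with $1-p^k\le kq$ this yields
$$2p(1-p^k)^2\le4kq\delta<\frac{k\delta}9<k\delta p^{2k}.$$

None of the smallness conditions on $q$ depends on $\alpha$ or $\delta$. This proves the last assertion of the theorem, and with it the upper bound on $\alpha_c(p)$. □

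**Remark 4.4** The proof explains the logarithm in Theorem 3.5. For small $q$, mixtures of patterns destroy every barrier at a relative distance $\delta>3q^2$. A barrier at a smaller distance must withstand the largest $\delta N$ noise terms, which lie about $2\sqrt{\log(1/q)}$ or more standard deviations from the mean. The upper bound concerns the barrier condition (2) only. It does not exclude local minima of $H_N$ near the patterns at higher loads.
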